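# Lower Bounds for Value Iteration and Rolling Horizon Sensor Scheduling over Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many steps of value iteration, started from zero, are needed to schedule the sensors of a linear quadratic Gaussian system over a lossy network. For a static network with loss rates at least $\lambda>0$ and a plant with $\|A^k\|=O(a^k)$, $0<a<1$, we prove convergence at the rate $n^{-\beta}$, where $\beta=|\log a^2|/\log(1/\lambda)$. A six-dimensional example attains this rate. The excess average cost of its rolling horizon policies, started from zero covariance, has exact order $n^{-1-\beta}$. This disproves the geometric convergence announced by Hmedi, Carroll, and Arapostathis. With a marginally stable plant and two network states there is no general rate: for any sequence tending to zero, there is a three-dimensional system whose iterates converge, but whose error is at least that sequence infinitely often. Finally, their bound on the stabilizing horizon is sharp: every horizon $n\ge1$ strictly below it is destabilizing for some system of dimension $n+1$.

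## I. Introduction

When a controller can query only one sensor at a time and the replies may be lost, the optimal schedule solves an average cost dynamic program on the cone of covariance matrices. In practice one runs $n$ steps of value iteration and uses the last minimizer as a stationary *rolling horizon* policy. This paper asks how large $n$ must be. We first review three lines of related work.

*Scheduling with lost measurements.* Kalman filtering under random losses was analyzed in [1], average cost sensor querying in [2], and scheduling under packet drops in [3]. Hmedi, Carroll, and Arapostathis [4] treat raw measurements sent over a network whose state responds to the queries. Their Theorem 4.1 gives an explicit horizon beyond which the rolling horizon policy is stabilizing. Their Theorem 4.2 asserts convergence of the iterates and of the rolling horizon costs under a reachability assumption, without a rate. The introduction of [4] goes further and announces that these costs converge geometrically.

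*Rates of value iteration.* With finitely many states and actions, undiscounted value iteration converges geometrically whenever it converges [5]. Lower bounds such as those of [6] use models whose size grows with the number of iterations. On general state spaces, convergence is proved in [7] under strong Feller and minorization hypotheses, which covariance chains generally lack. Polynomial rates are known for deterministic Lagrangian problems with a degenerate equilibrium [8]. We know of no earlier sharp rate for the covariance problem considered here.

*Rolling horizon control.* Tight stabilizing horizons for general deterministic nonlinear systems are given in [9], [10]. The extremal systems there have freely chosen dynamics, so they leave open whether a Kalman filter can behave as badly. Scaled shifts are extremal for a related finite horizon regulator problem [11]. It is also known that a receding horizon controller can pay repeatedly to adjust the phase of an optimal periodic orbit [12].

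We obtain the following results for the model of [4], always with zero initial function.

- For stable plants on a static network with positive loss rates, value iteration converges at an explicit polynomial rate, with no reachability assumption. The exponent is optimal (Theorems 3.1 and 3.2).
- For stable as well as unstable plants, the excess cost of the rolling horizon policy can have exact polynomial order. For a marginally stable plant on a static network, the error of the iterates can have exact order $(\log n)^{-2}$ (Theorem 3.2).
- With a marginally stable plant and two network states, the iterates can converge more slowly than any prescribed rate, along a subsequence (Theorem 4.1).
- Neither the horizon threshold nor the contraction factor in [4, Theorem 4.1] can be lowered by a bound that holds in all dimensions (Theorem 5.1).

The slow examples build on the phase effect of [12]. The new feature is that a change of phase becomes almost free after a long outage. The rate is then governed by the longest run of losses, which has logarithmic length [13].

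Section II gives the model and three lemmas. Section III treats static networks, Section IV network dynamics, and Section V the stabilizing horizon. Section VI concludes.

### A. Notation

We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Let $\mathcal B_b=\{\Sigma\succeq0:\operatorname{Tr}\Sigma\le b\}$. The span of a function is its supremum minus its infimum. The letter $K$ denotes a constant that may change from line to line. The relation $x\asymp y$ means that $x/y$ lies between two positive constants. Constants may depend on the system and on $b$.

## II. System, Sensor, and Network Model

The plant is $X_{t+1}=AX_t+BU_t+Dw_t$ in $\mathbb R^d$, with standard Gaussian white noise $w_t$ and running cost $x^{\mathsf T}Rx+u^{\mathsf T}Mu$, where $R,M\succ0$. Queries and network states range over finite sets $\mathbb Q$ and $\mathcal S$. The network is *static* if $|\mathcal S|=1$.

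A query $q$ in state $s$ has price $\mathscr R_{\rm net}(s,q)>0$ and moves the network to $s'$ with probability $p_q(s,s')$. Independently, with probability $1-\lambda(s,q)$, it delivers $C_{q,s}X_{t+1}$ plus independent Gaussian noise of covariance $V_{q,s}\succ0$. The controller observes the network state and the losses.

### A. The scheduling problem

By the partial separation principle of [2], [4], scheduling is a control problem for the chain $Z_t=(S_t,\Pi_t)$, where $\Pi_t$ is the error covariance. A loss maps $\Sigma$ to $\Xi(\Sigma)=A\Sigma A^{\mathsf T}+DD^{\mathsf T}$. An arrival maps it to the Kalman update $\mathcal T_q(\Sigma)$ of $\Xi(\Sigma)$. We denote the transition operator by $\widehat{\mathcal T}_q$. The running cost is

$$c_q(s,\Sigma)=\mathscr R_{\rm net}(s,q)+\operatorname{Tr}(\Gamma\Sigma),\qquad \Gamma=A^{\mathsf T}\Pi^*B(M+B^{\mathsf T}\Pi^*B)^{-1}B^{\mathsf T}\Pi^*A,$$

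where $\Pi^*$ is the positive definite solution of $\Pi^*=R+A^{\mathsf T}\Pi^*A-\Gamma$. Let $\varrho(Q)$ be the average of this cost under a policy $Q$, and let $\varrho^*$ be its optimal value. The full LQG cost differs by a constant.

All our examples satisfy the following conditions, and hence [4, Assumption 3.1].

**Assumption 2.1.** Some policy has finite average cost, $(A,D)$ is controllable, and $(A,B)$ is stabilizable. Moreover, $p_q\ge\vartheta\tilde p$ for all $q$, for some $\vartheta>0$ and some irreducible stochastic matrix $\tilde p$.

The Bellman equation and the value iteration are

$$f^*+\varrho^*=\min_q\{c_q+\widehat{\mathcal T}_qf^*\},\tag{1}$$

$$\varphi_{n+1}=\min_q\{c_q+\widehat{\mathcal T}_q\varphi_n\}-\varrho^*,\qquad\varphi_0=0.\tag{2}$$

Let $q^*$ and $\mathfrak q_n$ be any minimizing selectors in (1) and (2). Thus $\mathfrak q_n$ is an optimal first query for the problem with $n+1$ stages. When $\varphi_n\to f^*$, set

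$$e_n(b)=\operatorname{span}_{\mathcal S\times\mathcal B_b}(\varphi_n-f^*).$$

The relative value iterates differ from $\varphi_n$ by constants, so they have the same $e_n(b)$.

### B. Auxiliary results

We regard policies as functions of the history of network states and losses. The law of this history does not depend on the initial covariance. Fix a history, let $\Pi_t(\Sigma)$ be the covariance started at $\Sigma$, and let $\widehat K_t$ be its Kalman gains. Put $\Phi_0=I$ and $\Phi_t=(I-\widehat K_tC_t)A\Phi_{t-1}$, with $C_t=0$ after a loss. These gains are suboptimal for any other initial covariance $\Sigma'$, so

$$\Pi_t(\Sigma')\preceq\Pi_t(\Sigma)+\Phi_t(\Sigma'-\Sigma)\Phi_t^{\mathsf T}.\tag{3}$$

Measuring a whole vector of covariance $P$ with noise covariance $V$ leaves the covariance

$$P:V=(P^{-1}+V^{-1})^{-1}=V-V(P+V)^{-1}V.$$

By the resolvent identity,

$$\|P:V-P':V\|_1\le\|V\|^2\|P-P'\|_1\qquad\text{for }P,P'\succeq I.\tag{4}$$

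We also use a standard fact on iterated random maps; see [14]. Suppose that a chain of covariances is generated by i.i.d. choices among finitely many maps, and that it contracts $\|\cdot\|_1$ in mean by a factor $r<1$. For a Lipschitz cost $c$, the $n$-stage cost then equals

$$n\varrho+G(\Sigma)+O\big(r^n(1+\operatorname{Tr}\Sigma)\big),\qquad\operatorname{Lip}(G)\le\frac{\operatorname{Lip}(c)}{1-r},\tag{5}$$

where $G$ solves the Poisson equation. Indeed, coupling the chains from $\Sigma$ and from its successor bounds $|\mathbb E\,c(\Pi_{n+1})-\mathbb E\,c(\Pi_n)|$ by $Kr^n(1+\operatorname{Tr}\Sigma)$. Coupling two initial states shows that $\varrho$ is constant and gives the Lipschitz bound.

The first lemma lets us prescribe $\Gamma$.

**Lemma 2.1.** *For any $A$ and $W\succ0$, and with $B=I$, there are $R,M\succ0$ such that $\Gamma=A^{\mathsf T}WA$.*

*Proof:* For small $\eta>0$ take $M=\eta(1+\eta)W$ and $R=(1+\eta)W-\eta A^{\mathsf T}WA$. Then $\Pi^*=(1+\eta)W$ solves the Riccati equation, because $\Pi^*(M+\Pi^*)^{-1}\Pi^*=W$. ∎

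Call a state *reachable* if some policy reaches it from $\mathcal S\times\{0\}$ with positive probability. The next lemma extends convergence from these states to all others.

**Lemma 2.2.** *Suppose that, for some constant $\varrho$, the optimal $n$-stage cost minus $n\varrho$ converges at every reachable state. Suppose also that, for some $r<1$ and every $b$,*

$$\mathbb E\operatorname{Tr}\Gamma\big(\Pi_t(\Sigma)-\Pi_t(0)\big)\le Kr^t\tag{6}$$

*uniformly over policies and initial states in $\mathcal S\times\mathcal B_b$. Then $\varrho=\varrho^*$, and $\varphi_n$ converges locally uniformly to a solution $f^*$ of (1). For $t\le n$ and $\Sigma\in\mathcal B_b$,*

$$|\varphi_n-f^*|(s,\Sigma)\le Kr^t+\max_Q\mathbb E^Q_{s,0}|\varphi_{n-t}-f^*|(Z_t).\tag{7}$$

*Proof:* Run (2) with $\varrho$ in place of $\varrho^*$, and put

$$\psi_{n,t}(s,\Sigma)=\min_Q\mathbb E^Q\Big[\sum_{j<t}\big(c_{Q_j}(S_j,\Pi_j(\Sigma))-\varrho\big)+\varphi_{n-t}(S_t,\Pi_t(0))\Big].$$

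Monotonicity of the covariance maps and (6) give $0\le\varphi_n-\psi_{n,t}\le Kr^t$. Only finitely many states are reachable in $t$ steps, so $\psi_{n,t}$ converges uniformly as $n\to\infty$. This proves local uniform convergence and (7).

The limit solves the Bellman equation. It is nondecreasing in $\Sigma$, hence bounded below, so its selector has average cost at most $\varrho$. No policy does better, since the optimal $n$-stage cost is $n\varrho+O(1)$. ∎

For $\lambda\in(0,1)$ put $\ell(n)=\lceil\log n/\log(1/\lambda)\rceil$. In independent trials, the mean waiting time for $L$ consecutive events of probability $\lambda$ is $(\lambda^{-L}-1)/(1-\lambda)$. This will twice lead to the following recursion.

**Lemma 2.3.** *Let $\delta_L>0$ be nonincreasing, with $\delta_L\le K\delta_{L+1}$. If a bounded nonnegative sequence satisfies*

$$y_{n+m}\le K\delta_L+\frac{K\lambda^{-L}}{m}\,y_n\qquad(n,m,L\ge1),\tag{8}$$

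*then $y_n=O(\delta_{\ell(n)})$.*

*Proof:* Fix an integer $j$. For large $N$ apply (8) with $n=\lfloor N/2\rfloor$, $m=N-n$ and $L=\ell(N)-j$. Then $\lambda^{-L}/m\le2\lambda^{j-1}$, and $\ell(N)-\ell(n)$ is bounded. Hence $\bar y_N=y_N/\delta_{\ell(N)}$ satisfies

$$\bar y_N\le K^{j+1}+K'\lambda^j\,\bar y_{\lfloor N/2\rfloor},$$

with $K'$ independent of $j$. Choose $j$ so that $K'\lambda^j\le1/2$. ∎

## III. Value Iteration on a Static Network

Throughout this section, $\beta=|\log a^2|/\log(1/\lambda)$.

### A. An upper bound for stable plants

**Theorem 3.1.** *Let the network be static, with all loss rates at least $\lambda\in(0,1)$. Suppose that $\|A^k\|\le Ka^k$ for some $a\in(0,1)$. Then $\varphi_n$ converges to a solution $f^*$ of (1), and the following hold uniformly over initial covariances in $\mathcal B_b$.*

*(a) $|\varphi_n-f^*|=O(n^{-\beta})$ and $\varrho(\mathfrak q_n)-\varrho^*=O(n^{-\beta})$.*

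*(b) The periodic policy that cycles through $\mathfrak q_{2n-1},\dots,\mathfrak q_n$ has excess average cost $O(n^{-1-\beta})$.*

*Proof:* Let $\bar\Sigma$ solve $\bar\Sigma=\Xi(\bar\Sigma)+bI$. The compact set $\mathcal K=\{0\preceq\Sigma\preceq\bar\Sigma\}$ contains $\mathcal B_b$ and is invariant under all covariance maps.

We first show that $\sum_t\|\Phi_t\|^2\le K$, uniformly over histories and over $\Sigma\in\mathcal K$. Take zero input and zero initial mean, and treat a lost measurement as pure unit noise. Let $N_t$ be the innovation covariance. Let $\Lambda$ be the matrix that maps the stacked measurements $Y=(Y_1,\dots,Y_T)$ to the normalized innovations. Then $\Lambda\operatorname{Cov}(Y)\Lambda^{\mathsf T}=I$. Since $\operatorname{Cov}(Y)$ dominates the measurement noise covariance, $\|\Lambda\|\le K$ independently of $T$.

Now feed the filter the sequence $C_tA^tx$. Its error is $\Phi_tx$, and its normalized innovations $\iota_t$ satisfy

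$$\sum_t|\iota_t|^2\le K\sum_t|A^tx|^2\le K|x|^2,\qquad\Phi_tx=A\Phi_{t-1}x-\widehat K_tN_t^{1/2}\iota_t.$$

Since $\widehat K_tN_t\widehat K_t^{\mathsf T}\preceq\bar\Sigma$ and $\sum_k\|A^k\|<\infty$, Young's convolution inequality proves the claim.

By (3), all finite horizon and discounted value functions therefore share a Lipschitz constant on $\mathcal K$. Letting the discount vanish and using the Arzelà–Ascoli theorem, we obtain a Lipschitz solution $f$ of (1) on $\mathcal K$, with selector $q^*$. The functions $h_n=\varphi_n-f$ are equi-Lipschitz and satisfy

$$\widehat{\mathcal T}_{\mathfrak q_n}h_n\le h_{n+1}\le\widehat{\mathcal T}_{q^*}h_n.\tag{9}$$

Thus $\max h_n$ is nonincreasing and $\min h_n$ is nondecreasing. Let $y_n$ be their difference.

Run one chain $\Pi_t$ from $\Sigma$ under $q^*$, and another chain $\Pi'_t$ from $\Sigma'$ under $\mathfrak q_{n+m-1},\dots,\mathfrak q_n$. Drive both by the same i.i.d. uniform variables, declaring a loss when the variable is below the loss rate of the chosen sensor. Let $\tau$ be the first time at which $L$ consecutive variables have fallen below $\lambda$. Both chains have then had $L$ consecutive losses, so $\|\Pi_\tau-\Pi'_\tau\|\le Ka^{2L}$ on $\{\tau\le m\}$.

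By (9), $h_{n+m-t}(\Pi_t)-h_{n+m-t}(\Pi'_t)$ is a submartingale for $t\le m$. Stopping it at $\tau\wedge m$ gives

$$y_{n+m}\le Ka^{2L}+\mathbb P(\tau>m)\,y_n.$$

Markov's inequality and Lemma 2.3 yield $y_n=O(n^{-\beta})$. So $h_n$ tends to a constant, and $f^*=\lim\varphi_n$ satisfies $|\varphi_n-f^*|\le y_n$ on $\mathcal K$.

Finally, $c_{\mathfrak q_n}+\widehat{\mathcal T}_{\mathfrak q_n}\varphi_n\le\varrho^*+\varphi_n+2y_n$, and telescoping completes (a). In (b), the expected cost of one cycle plus the expected final value of $\varphi_n$ equals $n\varrho^*+\varphi_{2n}\le n\varrho^*+\varphi_n+2y_n$. The excess per step is therefore at most $2y_n/n$. ∎

### B. A matching example

**Theorem 3.2.** *Let $a>0$ and $\lambda\in(0,1)$ satisfy $\lambda a^2<1$. There is a system satisfying Assumption 2.1, with $d=6$, a static network, two sensors of loss rate $\lambda$, and $\|A^k\|=a^k$ for $k\ge3$, for which the following hold.*

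*(a) The iterates converge locally uniformly to a solution of (1). For each $b\ge3$, as $n\to\infty$,*

$$e_n(b)\asymp\begin{cases}n^{-\beta},&a\ne1,\\(\log n)^{-2},&a=1.\end{cases}$$

*(b) If $a\ne1$ and $\Pi_0=0$, then $\varrho(\mathfrak q_n)-\varrho^*\asymp n^{-1-\beta}$ as $n\to\infty$.*

*Proof:* *Step 1: the system.* Choose $\epsilon\in(0,1]$ with $r=a^2(\lambda+\epsilon^2)<1$, and put $\omega=(1-r)/128$. Apart from the input, the dynamics are

$$x_1^+=ax_2+w_1,\qquad x_2^+=ax_1+w_2,\qquad x_3^+=\sqrt{\epsilon/8}\,w_3,$$
$$x_4^+=w_4,\qquad x_5^+=x_4,\qquad x_6^+=x_3+x_5.$$

The pair $(A,D)$ is controllable. Lemma 2.1 with $W=\operatorname{diag}(\omega/a^2,\omega/a^2,1,1,1,1)$ gives

$$x^{\mathsf T}\Gamma x=\omega(x_1^2+x_2^2)+x_4^2+(x_3+x_5)^2.$$

Sensor $q\in\{1,2\}$ measures $x_q+x_3$ with noise variance $\epsilon/8$, and $x_{3-q}$ with noise variance $\epsilon$. Sensor 1 also measures $x_4$ with unit noise. All these noises are independent. Sensor 1 has price $2-\lambda$, and sensor 2 has price $1$.

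The covariance block of $(x_1,x_2)$ evolves autonomously. An arrival maps its predicted value $P\succeq I$ to $P:V$, where $V$ is diagonal with entry $\epsilon/4$ in position $q$ and $\epsilon$ in the other position. The variance of $x_3$ is $\epsilon/8$ after a loss. After an arrival it is

$$\frac\epsilon8-\frac{\epsilon^2}{64}\big[(P+V)^{-1}\big]_{qq}=\frac\epsilon{16}+\frac14(P:V)_{qq}.\tag{10}$$

From time 2 on, the errors of $x_4,x_5$ are independent of those of $x_1,x_2,x_3$, and their variances do not depend on $\Pi_0$. By (4), the $(x_1,x_2)$ block contracts in mean by $r$ under every policy. Hence (6) holds.

*Step 2: reduction to a stopping problem.* At reachable states the block is diagonal, with entries $\xi_1,\xi_2$. Consider the problem with stages $0,\dots,m$, where $m\ge1$. The query at stage $m$ affects only the price. A query of sensor 1 at a stage $t\le m-2$ costs an extra $1-\lambda$. It saves exactly this amount in expectation, through $x_4$ at time $t+1$ and $x_5$ at time $t+2$. At stage $m-1$ its net cost is $\eta=(1-\lambda)/2$.

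By (10), the optimal cost therefore equals $\operatorname{Tr}(\Gamma\Sigma)+\Sigma_{44}$, plus an affine function of $m$, plus the value of a reduced problem with $m$ queries. The reduced problem charges:

- $\omega(\xi_1+\xi_2)$ after each query;
- a further $\xi_q/4$ after each arrival from sensor $q$;
- $\eta$ if the last query goes to sensor 1.

Define the updates for a loss, a precise measurement, and a coarse measurement:

$$\tau_0(\xi)=a^2\xi+1,\qquad\tau_p(\xi)=\tau_0(\xi):\tfrac\epsilon4,\qquad\tau_c(\xi)=\tau_0(\xi):\epsilon.$$

They satisfy

$$\tau_p\le\tfrac\epsilon4<\tfrac\epsilon2\le\tau_c\le\epsilon,\qquad\tau_c'\le16\tau_p',\qquad0<\tau_p',\tau_c'\le a^2\epsilon^2.\tag{11}$$

The costs of following one component always precisely, or always coarsely, are given by $G_0=\tilde G_0=0$ and

$$G_{m+1}=\lambda(\omega\tau_0+G_m\circ\tau_0)+(1-\lambda)\big((\omega+\tfrac14)\tau_p+G_m\circ\tau_p\big),$$
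$$\tilde G_{m+1}=\lambda(\omega\tau_0+\tilde G_m\circ\tau_0)+(1-\lambda)\big(\omega\tau_c+\tilde G_m\circ\tau_c\big).$$

Both have the form (5). By induction they are nondecreasing, with $\omega+\frac14+G_m'\le(\omega+\frac14)/(1-r)$ and $\omega+\tilde G_m'\le\omega/(1-r)$. Put

$$U_m=(\omega+\tfrac14)\tau_p+G_m\circ\tau_p-\omega\tau_c-\tilde G_m\circ\tau_c,\qquad k_m=U_m(\xi_{\max})-U_m(\xi_{\min}).$$

By (11) and the choice of $\omega$,

$$\tfrac18\tau_p'\le U_m'\le K\tau_p'\quad\text{uniformly in }m.\tag{12}$$

Say that a query *conforms* if it measures precisely a component with the smaller predicted variance. Write the reduced value as $G_m(\xi_{\min})+\tilde G_m(\xi_{\max})+H_m$. Losses preserve the order of the two components. By (11), an arrival makes the precisely measured component the smaller one. Telescoping now shows that $H_m$ is the least expected total of two penalties. One is $\eta$, as above. The other is $k_j\ge0$, paid at each arrival from a nonconforming query that has $j$ queries after it.

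Before the first arrival, $\xi_1=\xi_2$ and both queries conform. Afterwards the conforming sensor $\sigma$ is unique. Since $A$ swaps the components, $\sigma$ alternates at every step, except that it repeats after a nonconforming arrival. Call such a state *in phase for $m$* if $m$ conforming queries would end with sensor 2. Then $H_m=0$ in phase. Also $H_m=0$ before the first arrival, when the phase can be chosen freely. Out of phase,

$$\begin{aligned}H_1&=\min\{\eta,(1-\lambda)k_0\},\\H_{m+1}(\Sigma)&=\lambda H_m(\Xi(\Sigma))+(1-\lambda)\min\{H_m(\mathcal T_\sigma(\Sigma)),\,k_m(\Sigma)\}.\end{aligned}\tag{13}$$

Both $\Xi(\Sigma)$ and $\mathcal T_\sigma(\Sigma)$ are out of phase for $m$. Thus (13) is a stopping problem: pay $k_j$ at one chosen arrival, or pay $H_1$ at the end.

*Step 3: the value of the stopping problem.* The *age* of a state is the number $L$ of losses since the last arrival. The age process does not depend on the policy. At age $L$ the two variances are $\tau_0^L(x)$ and $\tau_0^L(x')$, with $0\le x\le\epsilon/4$ and $\epsilon/2\le x'\le\epsilon$. By (12), uniformly in $m$,

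$$k_m\asymp\frac{a^{2L}(x'-x)}{(\tau_0^{L+1}(x)+\epsilon/4)(\tau_0^{L+1}(x')+\epsilon/4)}\asymp\delta_L,\qquad\delta_L=\Big(\sum_{j=0}^La^{2j-L}\Big)^{-2}.\tag{14}$$

The sequence $\delta_L$ is decreasing. It equals $(L+1)^{-2}$ if $a=1$, and is of order $\min(a,1/a)^{2L}$ otherwise. So $\Delta_m=\delta_{\ell(m)}$ has the order stated in (a).

Start out of phase at age zero. With probability at least $1-m\lambda^{\ell(2m)}\ge1/2$, no run of $\ell(2m)$ losses occurs within $m$ steps. On this event every stopping rule pays at least $\delta_{\ell(2m)}/K$. Hence

$$H_m\ge\Delta_m/K\quad\text{at out-of-phase states of age zero}.\tag{15}$$

For the converse, let $y_m\le\eta$ be the supremum of $H_m$ over reachable states. Stop at the first arrival preceded by at least $L$ consecutive losses. The mean waiting time is at most $\lambda^{-L}/(1-\lambda)$, and the payment is at most $K\delta_L$. Using this rule for $m$ steps and an optimal rule afterwards gives (8). Therefore

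$$H_m\le K\Delta_m\quad\text{at all reachable states}.\tag{16}$$

By (5) and (16), Lemma 2.2 applies. On reachable states,

$$\varphi_{m+1}-f^*=H_m+O\big(r^m(1+\operatorname{Tr}\Sigma)\big).$$

The states $\mathcal T_1(0),\mathcal T_2(0)\in\mathcal B_3$ have age zero and opposite phases, so (15) gives the lower bound in (a). Since $\lambda a^2<1$, $\mathbb E\operatorname{Tr}\Pi_t(0)$ is bounded uniformly over times and policies. So (7), with $t=\lfloor n/2\rfloor$, and (16) give the upper bound.

*Step 4: the rolling horizon policy.* Let $a\ne1$ and $k_\infty=\lim k_m$. Telescope the Poisson equations for the limits of $G_m$ and $\tilde G_m$. This shows that the excess cost of any policy started at $0$ is the long-run average of

$$(1-\lambda)\,\mathbb E\big[k_\infty(\Pi_t)\,\mathbf 1\{Q_t\text{ does not conform}\}\big].$$

For $n\ge2$, the policy $\mathfrak q_n$ conforms at states in phase for $n$. Out of phase, it compares $k_{n-1}\asymp\delta_L$ with $H_{n-1}(\mathcal T_\sigma(\Sigma))\asymp\Delta_n$. Since $\delta_L$ is of geometric order, there is a constant $j$ with two properties. The policy conforms at all ages below $\ell(n)-j$. It does not conform at any out-of-phase state of age at least $\ell(n)+j$.

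At any time $t>L$, the age equals $L$ with probability $(1-\lambda)\lambda^L$. The excess cost is thus at most

$$K\sum_{L\ge\ell(n)-j}\lambda^L\delta_L\le K\Delta_n/n.$$

If the age at time $t+1$ is $\ell(n)+j+1$, then exactly one of the states at times $t$ and $t+1$ is out of phase for $n$. The query there does not conform, and $k_\infty\ge\Delta_n/K$. For large $t$ this event has probability at least $1/(Kn)$, which proves the matching lower bound. ∎

**Remark 3.1.** For $a<1$, Theorem 3.2(a) attains the rate of Theorem 3.1. Since $\beta$ can be arbitrarily small, part (b) excludes every general bound $O(n^{-\gamma})$ with a fixed $\gamma>1$ on the excess cost. For $a=1$, accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-1/2}))$ iterations.

**Remark 3.2.** The reachability hypothesis [4, Assumption 4.1] asks that optimal paths from two initial states come arbitrarily close within a bounded set. Our example has this property for any two initial states. Along the path with no losses, $\Pi_t(\Sigma)-\Pi_t(0)\to0$. At reachable states of age zero, the conforming query wins in (1) by a uniform margin. By continuity of $f^*$, the policy $q^*$ eventually alternates along this path, so the covariance approaches the same orbit of period two from every $\Sigma$.

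## IV. Value Iteration under Network Dynamics

In Section III the price of a phase change decreases with the length of the outage. We now make it oscillate, so that it is small only when a rotation comes close to a prescribed angle.

**Theorem 4.1.** *Let $\varepsilon_n\to0$ be any positive sequence. There is a system satisfying Assumption 2.1, with $d=3$, orthogonal $A$, $\Gamma\succ0$, two sensors, two network states, and loss rates in $\{\frac14,\frac12\}$, for which $\varphi_n$ converges locally uniformly to a solution of (1), but*

$$e_n(0)\ge\varepsilon_n\quad\text{for infinitely many }n.$$

*Proof:* *Step 1: the system.* Let $\Omega$ be the planar rotation by $\pi\alpha$, where the irrational number $\alpha$ is chosen in Step 5. Take $A=\operatorname{diag}(1,\Omega)$, $DD^{\mathsf T}=I$, and $\mathcal S=\{0,1\}$. Put

$$v=\tfrac1{10},\qquad V_0=\operatorname{diag}(\tfrac12,\tfrac14),\qquad\bar W=\operatorname{diag}(2,3),\qquad W=\bar W-\tfrac12\Omega^{\mathsf T}\bar W\Omega.$$

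Then $\frac12I\preceq W\preceq2I$. By Lemma 2.1 we may take $\Gamma=\operatorname{diag}(\frac54,W)$.

Call the query $(s,q)=(0,2)$ *special* and the other three *regular*.

- A regular query measures the whole state with noise covariance $\operatorname{diag}(v,V_0)$ and loss rate $\frac12$. The network moves to its other state.
- The special query measures only the planar component, with noise covariance $vI$ and loss rate $\frac14$. The network stays at $0$ with probability $\frac14$.

The network condition in Assumption 2.1 holds with $\vartheta=\frac34$. The prices are

$$\mathscr R_{\rm net}(s,q)=\chi_0+u\,(p_q(s,1)-s)+\chi\,\mathbf 1\{(s,q)=(0,2)\}.$$

We choose $\chi$ and $u$ below, and then $\chi_0$ so that all prices are positive. The middle term telescopes in expectation to $u(S_n-S_0)$.

Covariances started at $0$ are block diagonal. Along such a path every factor of $\Phi_t$ has norm at most $1$, and at most $\frac12$ at a regular arrival. Under any policy, any two consecutive steps contain a regular arrival with conditional probability at least $\frac38$. Thus (3) gives (6).

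*Step 2: the penalty for a special query.* Write a reachable covariance as $\operatorname{diag}(\xi,\Sigma)$, with $\Sigma$ now of size $2\times2$. Its predicted blocks are $x=\xi+1$ and $P=\Xi(\Sigma)=\Omega\Sigma\Omega^{\mathsf T}+I$.

Under regular queries, both blocks contract in mean by $r=\frac58$, by (4). Let $g_n(\xi)$ and $G_n(\Sigma)$ be their $n$-stage costs minus $n$ times their average costs. Let $g,G$ be the limits given by (5). They are nondecreasing, and $\operatorname{Lip}(G)\le\frac{16}3$.

Let $\varrho$ be $\chi_0$ plus the two average costs. By induction, the optimal $n$-stage cost minus $n\varrho$ is

$$g_n(\xi)+G_n(\Sigma)-us+H_n,\qquad H_0=us,\quad H_{n+1}=\min\{\mathbb E_{\rm reg}H_n,\;k_n+\mathbb E_{\rm sp}H_n\}.\tag{17}$$

Here the expectations refer to one regular or special transition, the second option exists only at $s=0$, and

$$k_n=\chi+\tfrac12\big(g_n(x)-g_n(x:v)\big)-\tfrac14G_n(P)+\tfrac34G_n(P:vI)-\tfrac12G_n(P:V_0).$$

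Conditioning on the first arrival gives, with $\varrho_2$ the planar average cost,

$$G_n(\Sigma)=\sum_{j<n}2^{-j}\Big[\operatorname{Tr}\big(W\Xi^j(\Sigma)\big)-\varrho_2+\tfrac12G_{n-1-j}\big(\Xi^{j+1}(\Sigma):V_0\big)\Big].$$

The arguments of $G_{n-1-j}$ are bounded, and $\sum_{j<n}2^{-j}\Omega^{-j}W\Omega^j=\bar W-2^{-n}\Omega^{-n}\bar W\Omega^n$. The scalar block is treated in the same way. Put $d(x)=g(v)-g(x:v)$ and $d_V(P)=G(V)-G(P:V)$. We obtain

$$\begin{aligned}g(x)&=\text{const}+\tfrac52x-\sum_{j\ge1}2^{-j}d(x+j),\\G(P)&=\text{const}+\operatorname{Tr}(\bar WP)-\sum_{j\ge1}2^{-j}d_{V_0}(\Xi^j(P)).\end{aligned}\tag{18}$$

The same expansion gives, uniformly in the arguments,

$$\begin{aligned}(g-g_n)(x)&=\tfrac52\,2^{-n}x+O(r^n),\\(G-G_n)(P)&=2^{-n}\operatorname{Tr}(\bar W\Omega^nP\Omega^{-n})+O(r^n).\end{aligned}\tag{19}$$

By (18), we can choose $\chi$ so that $k_\infty=\lim k_n$ equals

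$$k_\infty=\tfrac38+\tfrac14\operatorname{Tr}\big(\bar W(xI-P)\big)+E,\tag{20}$$

where

$$E=\tfrac12\Big[d(x)-\sum_{j\ge1}2^{-j}d(x+j)\Big]+\tfrac14\sum_{j\ge1}2^{-j}d_{V_0}(\Xi^j(P))+\Big[\tfrac12d_{V_0}(P)-\tfrac34d_{vI}(P)\Big].$$

We claim that $E\ge0$. The first bracket is nonnegative because $d$ is nonincreasing, and the middle term is nonnegative. For the last bracket, (18) shows that $G-\operatorname{Tr}(\bar W\,\cdot)$ is nondecreasing. Since $P+V_0\preceq\frac32P$ and $V_0\bar WV_0\succeq\frac3{16}I$,

$$d_{V_0}(P)\ge\operatorname{Tr}\big(\bar WV_0(P+V_0)^{-1}V_0\big)\ge\tfrac18\operatorname{Tr}P^{-1}.$$

On the other hand, $\frac34d_{vI}(P)\le\frac34\cdot\frac{16}3v^2\operatorname{Tr}P^{-1}=\frac1{25}\operatorname{Tr}P^{-1}$. This proves the claim. The Lipschitz bounds also give $E\le K/L$ whenever $x\ge L$ and $P\succeq LI$.

Next, every state reachable at time $t$ satisfies

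$$\Sigma-\xi I\preceq\Omega^L(V_0-vI)\Omega^{-L}\quad\text{for some }0\le L\le t.\tag{21}$$

This holds at time $0$. A loss or a special arrival preserves it with $L+1$ in place of $L$. At a regular arrival, (21) gives $P+V_0\preceq2xI$, so

$$P:V_0\preceq V_0-\frac I{32x},\qquad x:v\ge v-\frac1{100x}.$$

Then (21) holds with $L=0$.

A direct computation gives $\operatorname{Tr}\big(\bar W\Omega^j(V_0-vI)\Omega^{-j}\big)=\frac32-\frac14\cos^2(\pi j\alpha)$. By (20) and (21), every state reachable before time $N$ therefore satisfies

$$k_\infty\ge\mu_N,\qquad\mu_N=\tfrac1{16}\min_{1\le j\le N}\cos^2(\pi j\alpha).\tag{22}$$

To pass to finite $n$, put $Y=(x+1)I-P\succeq0$. By (19),

$$k_\infty-k_n=2^{-n}\cdot\tfrac14\operatorname{Tr}(\bar W\Omega^nY\Omega^{-n})+O(r^n).$$

Since $2I\preceq\bar W\preceq3I$, (20) gives $0\le\frac14\operatorname{Tr}(\bar W\Omega^nY\Omega^{-n})\le\frac32(k_\infty+1)$. Also $k_0=\chi$. Hence there is a constant $K_0$, independent of $u$, such that at all reachable states

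$$\tfrac14\min\{k_\infty,1\}-K_0r^n\le k_n\le k_\infty+K_0r^n\qquad(n\ge0).\tag{23}$$

Set $u=1+8K_0$.

*Step 3: the lower bound.* Fix $N$. We show by induction on $n\le N$ that, at states reachable at time $N-n$,

$$H_n\ge0\ \text{ if }s+n\text{ is even},\qquad H_n\ge\mu_N+8K_0r^n\ \text{ if }s+n\text{ is odd}.\tag{24}$$

The case $n=0$ follows from the choice of $u$. A regular query preserves the parity of the network state plus the remaining time, so it preserves (24). A special query changes this parity with probability $\frac14$. By (22) and (23), its value in (17) from even parity is at least $-K_0r^n+\frac14\cdot8K_0r^n\ge0$. From odd parity its value is at least

$$\tfrac14\mu_N-K_0r^n+\tfrac34(\mu_N+8K_0r^n)=\mu_N+8K_0r^{n+1}.$$

This proves (24). At even parity, using only regular queries shows that $H_n=0$.

*Step 4: convergence.* Fix a reachable state and $\eta>0$. After $L'$ losses, a regular arrival, and $L$ further losses, (20) gives

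$$k_\infty\le\tfrac1{16}\cos^2\big(\pi(L+1)\alpha\big)+K/L+K/L',$$

whatever the earlier history. Since $\alpha$ is irrational, we can fix $L,L'$ that make this less than $\eta$.

Starting from odd parity, use the special query exactly when the parity is still odd, $s=0$, $k_\infty<\eta$, and at most $n/2$ steps have elapsed. Under regular queries, the pattern above almost surely occurs infinitely often ending at $s=0$. Each special query corrects the parity with probability $\frac14$. So the expected number of special queries is at most 4, and the probability of paying $u$ tends to zero as $n\to\infty$. By (23), $\limsup_nH_n\le4\eta$.

Thus $H_n\to0$ at every reachable state, and Lemma 2.2 gives local uniform convergence. The two states in $\mathcal S\times\{0\}$ have opposite parities. By (17) and (24),

$$e_n(0)\ge\mu_n.\tag{25}$$

*Step 5: the angle.* Let $\alpha=\sum_i3^{-m_i}$, where $m_1=1$ and the later exponents are chosen recursively. Given $m_i$, choose $n_i\ge i$ with $\varepsilon_{n_i}\le9^{-m_i}/64$. Then choose $m_{i+1}\ge2m_i$ with $6n_i3^{-m_{i+1}}\le3^{-m_i}$. The ternary expansion of $\alpha$ is not eventually periodic, so $\alpha$ is irrational.

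The $i$th partial sum has odd denominator $3^{m_i}$. Its multiples are therefore at distance at least $3^{-m_i}/2$ from $\frac12+\mathbb Z$. For $j\le n_i$, it follows that $j\alpha$ is at distance at least $3^{-m_i}/4$ from this set. Hence $|\cos(\pi j\alpha)|\ge3^{-m_i}/2$ and $\mu_{n_i}\ge9^{-m_i}/64\ge\varepsilon_{n_i}$. Now (25) completes the proof. ∎

**Remark 4.1.** This example also has the reachability property of Remark 3.2. From any state and under any policy, a long outage followed by an arrival at $s=1$ leads arbitrarily close to $(0,\operatorname{diag}(v,V_0))$. So the hypotheses of [4, Theorem 4.2] imply no rate for the iterates, even if convergence is granted and constants may depend on the system.

## V. The Stabilizing Horizon

Suppose that a solution of (1) satisfies

$$\min_qc_q\ge\theta f^*-\theta_2\tag{26}$$

with $\theta\in(0,1)$ and a constant $\theta_2$, and put $\rho=1-\theta$. Theorem 4.1 of [4] states that $\mathfrak q_n$ is stabilizing for $n>\log\theta/\log\rho$. For such $n$ it gives

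$$\mathbb E_z^{\mathfrak q_n}f^*(Z_k)\le K+\Big(\frac\rho{1-\rho^n}\Big)^kf^*(z).\tag{27}$$

We show that both expressions are sharp. The weights below follow the extremal cost profile of the linear program in [9], [10], and the construction realizes that profile with a Kalman filter.

**Theorem 5.1.** *Let $\theta\in(0,1)$, $n\ge1$, and $0<\mu<\rho/(1-\rho^n)$. There is a system satisfying Assumption 2.1, with $d=n+1$, $\Gamma\succ0$, a static network, and two sensors, for which the following hold.*

*(a) Every locally bounded solution of (1) satisfies (26) with the given $\theta$ and some $\theta_2$.*

*(b) There is $\kappa>0$ such that, for all $\xi\ge0$ and $k\ge1$,*

$$\mathbb E^{\mathfrak q_n}_{\xi I}\operatorname{Tr}(\Gamma\Pi_k)\ge\mu^k(\xi+\kappa)\operatorname{Tr}\Gamma.$$

*In particular, if $n<\log\theta/\log\rho$, one can take $\mu>1$, and then $\mathfrak q_n$ has infinite average cost from $\Pi_0=0$.*

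*Proof:* Index the coordinates by $0,\dots,n$. Let $A$ be $a$ times the cyclic shift $j\mapsto j+1$, with $a$ large, and let $DD^{\mathsf T}=I$. By Lemma 2.1, take

$$\Gamma=\operatorname{diag}(a^{-2j}\omega_j),\qquad\omega_j=\rho^j\ \ (j<n),\qquad\omega_n=\rho^n/\theta.$$

Then $\sum_{i\ge j}\omega_i=\rho^j/\theta\le\omega_j/\theta$ for all $j$. Sensor 1 measures coordinate $0$, is never lost, and has price $1+\chi$. Sensor 2 measures every coordinate, has loss rate $\mu/a^2$, and has price $1$. Both have identity noise covariance.

For upper bounds we use the suboptimal estimator that overwrites each measured coordinate by its measurement. If sensor 1 is always queried, the initial error in coordinate $j$ contributes

$$a^{-2j}\Sigma_{jj}\sum_{i\ge j}\omega_i\le\theta^{-1}\Gamma_{jj}\Sigma_{jj}$$

before it is overwritten. After $d$ steps the covariance is bounded independently of $\Sigma$. So this policy has finite average cost, and iterating (1) along it gives $f^*(\Sigma)\le\theta^{-1}\operatorname{Tr}(\Gamma\Sigma)+K$. This proves (a).

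We now show that $\mathfrak q_n(\xi I)=2$ for all $\xi\ge0$. In the problem with stages $0,\dots,n$, the last query goes to the cheaper sensor, and we omit the base price $n+1$. Below, $K_1$ bounds the noise contributions and is independent of $\xi$ and $\chi$. Consider two plans that begin with sensor 2.

The first plan continues with $n-1$ queries of sensor 1. In its cost bound the coefficient of $\xi$ is

$$1+\mu\sum_{j<n}\rho^j+O(a^{-2})=1+\frac{\mu(1-\rho^n)}\theta+O(a^{-2}).$$

For large $a$ this is less than $1+\rho/\theta=1/\theta$. So the plan costs at most $\xi/\theta+(n-1)\chi+K_1$.

The second plan uses sensor 2 throughout. It costs at most $\xi\theta^{-1}\sum_{j\le n}\mu^j+K_1$, which is at most $\mu a^2\xi+K_1$ for large $a$. Fix such an $a$, and then take $\chi>K_1$.

A deterministic policy that begins with sensor 1 meets no randomness until it first queries sensor 2, and all its covariances are diagonal. There are two cases.

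- It uses sensor 1 for all of the first $n$ queries. At each stage $j\le n$, coordinate $j$ then has variance at least $a^{2j}\xi$. The cost is at least $\xi/\theta+n\chi$, so the first plan is strictly better.
- It first queries sensor 2 at a stage $j\in\{1,\dots,n-1\}$. With probability $\mu/a^2$ that packet is lost. Coordinate $0$ at stage $j+1$ then holds a component that has never been measured, with variance at least $a^{2j+2}\xi$. The cost is at least $\mu a^2\xi+\chi$, so the second plan is strictly better.

Hence $\mathfrak q_n(\xi I)=2$. Since $\Xi(\xi I)=(a^2\xi+1)I$, the policy keeps querying sensor 2 during an outage. An outage of length $k$ has probability $(\mu/a^2)^k$ and leaves a covariance of at least $a^{2k}(\xi+a^{-2})I$. This proves (b) with $\kappa=a^{-2}$. ∎

**Remark 5.1.** If $f^*$ is bounded below, then (1) gives $f^*\ge\operatorname{Tr}(\Gamma\,\cdot)-K$. Letting $\xi\to\infty$ and then $k\to\infty$ in (b) shows that the factor $\rho/(1-\rho^n)$ in (27) cannot be replaced by a smaller function of $\theta$ and $n$. The instability below the threshold is caused by the horizon alone, since sensor 1 by itself keeps the covariance bounded on every path.

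## VI. Conclusion

For stable plants on a static network with positive loss rates, the worst-case rate of value iteration is exactly $n^{-\beta}$. In the full model of [4], convergent iterates obey no general rate, and the rolling horizon costs need not converge geometrically. The stabilizing horizon found in [4] is best possible as a function of $\theta$ alone, apart from the case of equality $n=\log\theta/\log(1-\theta)$.

Three questions remain open. The slow examples use exactly balanced prices, so geometric convergence may still hold for generic data. For stable plants, we place the worst-case excess cost of $\mathfrak q_n$ only between the orders $n^{-1-\beta}$ and $n^{-\beta}$. Finally, the dimension in Theorem 5.1 grows with the horizon, and a shorter horizon may suffice when the dimension is fixed.

## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

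[2] W. Wu and A. Arapostathis, "Optimal sensor querying: General Markovian and LQG models with controlled observations," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[3] A. S. Leong, S. Dey, and D. E. Quevedo, "Sensor scheduling in variance based event triggered estimation with packet drops," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] H. Hmedi, J. Carroll, and A. Arapostathis, "Optimal sensor scheduling under intermittent observations subject to network dynamics," arXiv:1912.07107.

[5] P. J. Schweitzer and A. Federgruen, "Geometric convergence of value-iteration in multichain Markov decision problems," *Adv. Appl. Probab.*, vol. 11, 1979.

[6] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," arXiv:2504.09913.

[7] A. Arapostathis and V. S. Borkar, "Average cost optimal control under weak ergodicity hypotheses: Relative value iterations," arXiv:1902.01048.

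[8] K. Wang and J. Yan, "The rate of convergence of the Lax–Oleinik semigroup: Degenerate fixed point case," *Sci. China Math.*, vol. 54, 2011.

[9] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[10] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010.

[11] "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277.

[12] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[13] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, 1970.

[14] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Rev.*, vol. 41, 1999.
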